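\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\hP}{\hat P}
\newcommand{\hS}{\hat S}
\newcommand{\hel}{d_{\mathrm H}}
\newcommand{\Sketch}{\textsf{Sketch}}
\newcommand{\Fit}{\textsf{Fit}}

\title{Learning Mixtures of Bayesian Networks\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a quasi-polynomial time algorithm that learns mixtures of Bayesian networks. Consider $k$ networks on $m$ ordered variables, of bounded in-degree and with conditional probabilities bounded away from zero. Each network has {\em its own unknown graph}. We learn any mixture of them to within variation distance $\e$ in time $m^{O(\log(k/\e))}$. There is no condition on the separation of the constituents, their weights, their treewidth, or the decay of their correlations. For $\e=1/\poly(k)$, the exponent matches the statistical query lower bound up to a constant factor. The best published algorithm for mixtures of Bayesian networks needs a known common graph and separated constituents, and takes time exponential in $k$.

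Positivity can be replaced by the weaker requirement that a typical sample meets few rare parent configurations, and the algorithm tolerates arbitrary misspecification in Hellinger distance. On a known graph of bounded degree, we also recover the constituents themselves in quasi-polynomial time if they are logarithmically separated.

The main idea is that the conditional probabilities of the {\em mixture}, evaluated along a sample, nearly reveal those of the {\em constituent} that generated it. Logarithmically many samples annotated in this way determine a whole network up to logarithmic error, and so few samples can be guessed.
\end{abstract}

\section{Introduction}\label{intro}

We study the problem of learning a mixture of $k$ Bayesian networks on variables $x_1,\ldots,x_m\in[n]$. A sample is generated by choosing a hidden constituent $t\in[k]$ with probability $w_t$, and then drawing the variables in order. The distribution of $x_i$ is read from a table that depends on $t$ and on a few earlier variables, the {\em parents} of $i$. This is a basic model for data pooled from several populations~\cite{TMCH98}, and for a causal system in which one hidden confounder acts on every variable~\cite{GMRS23}.

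Rabani, Schulman and Swamy~\cite{RSS14} studied the case in which the variables are independent and identically distributed given $t$. This is the pure topic model, and $m$ is what they call the aperture. They recover the constituents with aperture $2k-1$, and prove that at aperture $O(k)$ recovery takes exponentially many samples in $k$. Their program was later extended to product distributions~\cite{GMRS21,GJMRS24} and to Bayesian networks~\cite{GMRS23}, at a cost that remains exponential in $k$.

The lower bound of~\cite{RSS14} leaves two questions open. Can one learn the {\em distribution} of the samples faster, with no separation between the constituents? Polynomially many samples suffice for this task, so the obstacle is computational. And can one recover the constituents faster when they are well separated? We answer both questions for a broad class of Bayesian networks.

\paragraph{Our results.}
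The following is the principal special case of Theorem~\ref{main}.

\begin{theorem}\label{intro-thm}
Fix $\Delta$ and $\tau>0$. Let $P$ be a mixture of $k\ge2$ Bayesian networks on $m\ge2$ variables with a common, known order. Suppose that each network has in-degree at most $\Delta$ and table entries at least $\tau$. The graphs are unknown and may all be different. Then in time $m^{O(\log(k/\e))}$ one can compute from samples of $P$, with probability $0.99$, a distribution within variation distance $\e$ of $P$.
\end{theorem}

The graphs may be expanders or have vertices of huge out-degree. The constituents may be arbitrarily close to one another, and their weights arbitrarily small. Statistical query algorithms need $m^{\Omega(\log k)}$ resources for $\e=1/\poly(k)$ even when there are no edges (Section~\ref{lbound}). Thus $k$ unknown dependency graphs cost only a constant factor in the exponent.

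Theorem~\ref{main} allows zero entries and large alphabets. Its exponent is
\begin{equation}\label{exponent}
O\Bigl(\frac1\sigma\ln\frac{2k}{\sigma\e}+\rho\Bigr),
\end{equation}
provided that almost every sample meets a parent configuration of probability below $\sigma$ at no more than $\rho$ nodes (Definition~\ref{covered}). The theorem is also agnostic. If the data are within Hellinger distance $\eta$ of such a mixture, the error is $O(\eta/\sqrt\sigma)+\e$.

Section~\ref{ext} gives two further results, both for a known graph.
\begin{itemize}
\item Suppose that the degrees are bounded, the tables are bounded away from zero, and any two constituents are at logarithmic total squared distance. Then we recover {\em all tables and weights} in quasi-polynomial time (Theorem~\ref{recover}). These determine the effect of every intervention on the observed variables.
\item With {\em no assumption on the tables}, and for fixed alphabet and in-degree, we learn the mixture in time $\exp\bigl(O(\e^{-1}\sqrt m\ln^2(mk/\e))\bigr)$ (Theorem~\ref{arbitrary}).
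\end{itemize}
We do not know whether quasi-polynomial time is achievable for completely arbitrary tables. We also note that our sample size is quasi-polynomial. Except in Theorem~\ref{recover}, the output is not itself a mixture of networks; it is an explicit distribution that can be sampled, conditioned on a prefix, and evaluated.

\medskip
Here is the idea of the algorithm. Given enough samples from a single constituent $Q$, we could estimate its tables. But this takes about $m$ samples, and the chance that they all come from $Q$ is exponentially small. Suppose instead that each sample were {\em annotated} with the conditional distribution from which each of its coordinates was drawn. Then $O(\log m)$ samples would display every parent configuration of every node, and so determine all the tables. That many samples all come from $Q$ with quasi-polynomially small probability, so we can afford to guess them.

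The mixture supplies approximate annotations. If $Q$ has weight $w$, then along a typical sample from $Q$, the conditionals of the mixture differ from those of $Q$ by a {\em total} squared Hellinger distance of $O(\log(1/w))$, however large $m$ is (Lemma~\ref{annotate}). A least-squares fit at each node turns the annotated samples into a network that we call a {\em sketch} of $Q$. Its total error is logarithmic along {\em every} string (Lemma~\ref{sketch}). This uniform bound is what makes correlation decay unnecessary. It implies that $\sqrt Q$ is close to a linear combination of functions obtained by editing the sketch at logarithmically many nodes (Lemma~\ref{expand}). A convex program then converts a list of sketches into an accurate density.

The argument looks circular, since it uses the conditionals of the mixture to learn the mixture. We break the circle by adding one variable at a time. A sketch of the first $j-1$ variables, extended arbitrarily, is a sketch of the first $j$ variables with error larger by at most $2$. Each stage builds its sketches afresh, so errors do not accumulate.

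\paragraph{Related work.}
The bounds of~\cite{RSS14} were sharpened in~\cite{LRSS15,FL23}. For mixtures of product distributions, Feldman, O'Donnell and Servedio~\cite{FOS08} learn the density with exponent $O(k^3)$, and Chen and Moitra~\cite{CM19} with exponent $O(k^2)$. The latter also obtain exponent $O(\log k)$ for mixtures of subcubes. Our subject is mixtures whose constituents have dependencies. Gordon, Mazaheri, Rabani and Schulman~\cite{GMRS23} identify separated mixtures on a known graph of bounded degree by a reduction to the identification of product mixtures. Anandkumar et al.~\cite{AHHK12} treat mixtures of graphical models under rank conditions, when the union of the graphs has sparse separators. Published guarantees for mixtures of Markov chains assume non-degeneracy~\cite{GKV16}, or ergodicity and separation~\cite{LJPY26}. Lower bounds on the probabilities of parent configurations are a familiar assumption for a single network; see~\cite{CDKS18}.

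Several of our ingredients come from work on Gaussian mixtures. Gatmiry, Kelner and Lee~\cite{GKL25} alternate between crude centers and an accurate model, and use the model learned at one noise level to denoise samples for the next. Our stages follow the same pattern, with prefixes in place of noise levels. Chen and Kalavasis~\cite{CK26} turn a list of crude Gaussians into a density by approximating square roots of density ratios and maximizing likelihood over positive semi-definite (PSD) matrices. Section~\ref{fit} adapts their plan to networks. Guessing a few samples that describe a constituent is the idea of compression schemes~\cite{ABHLMP18}. The step that is new here is to compress a whole network, graph included, into logarithmically many annotated samples, with an error bound that holds along every string.

\section{Preliminaries}\label{prelim}

\subsection{Networks and coverage}
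It is convenient to generalize parent sets. Each node $i\in[m]$ has a known {\em menu} $\Phi_i$ of at most $M$ maps $\phi:[n]^{i-1}\to[B]$. We put $N=mnMB$, and assume that $N\ge2$ and that the maps can be evaluated in time $\poly(N)$. A {\em network} $Q$ chooses for each node a map $\phi_i\in\Phi_i$ and a table that assigns a distribution on $[n]$ to each {\em context} $c\in[B]$. It draws $x_i$ from the distribution assigned to $\phi_i(x_1,\ldots,x_{i-1})$.

For a known graph of in-degree $\Delta$, each menu has one map, which returns the values of the parents. For an unknown graph, $\Phi_i$ consists of the restrictions to all sets of $\min\{\Delta,i-1\}$ earlier variables. In both cases $N\le(mn)^{\Delta+1}$.

We freely apply a function of a prefix to a longer string. We represent $Q$ by the functions $f_1,\ldots,f_m$, where $f_i(x)\in\R^n$ is the entrywise square root of the distribution of $x_i$ given $x_1,\ldots,x_{i-1}$. Thus $f_i(x)$ is a nonnegative unit vector that depends only on $\phi_i(x)$, and
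\[
\sqrt{Q(x)}=\prod_i f_i(x)[x_i].
\]
Norms are Euclidean unless marked otherwise. Two nonnegative unit vectors are at squared distance at most $2$.

\begin{definition}\label{covered}
Node $i$ is {\em $\sigma$-rare} at $x$ (for $Q$) if there are $\phi,\phi'\in\Phi_i$ with
\[
\Pr_{x'\sim Q}\bigl[\phi(x')=\phi(x)\text{ and }\phi'(x')=\phi'(x)\bigr]<\sigma .
\]
The network $Q$ is {\em $(\sigma,\rho,\gamma)$-covered} if, with probability at least $1-\gamma$ over $x\sim Q$, at most $\rho$ nodes are $\sigma$-rare at $x$.
\end{definition}

If all table entries are at least $\tau$, then every assignment to $s$ variables has probability at least $\tau^s$. So the networks of Theorem~\ref{intro-thm} are $(\tau^{2\Delta},0,0)$-covered, and have $n\le1/\tau$. On a known graph, a network is $(\sigma,0,0)$-covered if each parent configuration has probability either $0$ or at least $\sigma$; this permits deterministic nodes. The edgeless graph, as in~\cite{RSS14}, has $\sigma=1$ for every $n$.

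\subsection{Hellinger distance and annotations}
We write $\hel(P,P')=\|\sqrt P-\sqrt{P'}\|$. This is an upper bound on the variation distance. The next lemma is a form of the classical bound on the prediction error of a Bayesian mixture; see~\cite{HM07}.

\begin{lemma}\label{annotate}
Let $Q$ and $\hP$ be distributions on $[n]^j$ whose conditionals have square roots $f_i$ and $\nu_i$. Let $a(x)=\sum_{i\le j}\|f_i(x)-\nu_i(x)\|^2$. For all $\beta,D>0$,
\[
\Pr_{x\sim Q}\bigl[\hP(x)\ge\beta Q(x)\text{ and }a(x)>D\bigr]\le e^{-D/2}/\sqrt\beta .
\]
\end{lemma}

\begin{proof}
Let $a_i=\|f_i(x)-\nu_i(x)\|^2$, which depends only on $x_1,\ldots,x_{i-1}$. We have
$e^{a_i/2}\sum_y f_i(x)[y]\,\nu_i(x)[y]=e^{a_i/2}(1-a_i/2)\le1$.
Summing over $x_j$, then over $x_{j-1}$, and so on, gives $\sum_x\sqrt{Q(x)\hP(x)}\,e^{a(x)/2}\le1$. Each string in the event contributes at least $\sqrt\beta\,e^{D/2}Q(x)$ to this sum.
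\end{proof}

\subsection{Sketches}
\begin{definition}\label{accurate}
A {\em sketch} of length $j$ is a network $(g_1,\ldots,g_j)$ on the first $j$ nodes, together with efficiently computable {\em switches} $\chi_i:[n]^{i-1}\to\{0,1\}$ for $i\le j$. It is {\em $(\Lambda,\gamma)$-accurate} for the network $Q=(f_i)$ if
\begin{itemize}
\item[(i)] $\sum_{i\le j}\chi_i(x)\|f_i(x)-g_i(x)\|^2\le\Lambda$ for every $x\in[n]^j$; and
\item[(ii)] with probability at least $1-\gamma$ over $x\sim Q$, all the switches equal $1$.
\end{itemize}
\end{definition}

The switches let a sketch disclaim the strings about which it knows too little. An accurate sketch can still be far from $Q$ in variation distance, since $\Lambda$ will be logarithmic.

\section{Our algorithm}\label{algo}

\paragraph{Algorithm overview.}
Stage $j$ produces a distribution $\hP_j$ on $[n]^j$. It first calls procedure \Sketch\ many times. Each call draws $r$ strings from $\hP_{j-1}$, annotates them using $\hP_{j-1}$, and fits a network to the annotations. The stage then passes the resulting list to procedure \Fit, which is described in Section~\ref{fit}. Only \Fit\ uses samples from the source. Its output has full support and can be sampled conditionally on any prefix.

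\bigskip\hrule\medskip
\noindent{\bf Algorithm 1.}

\noindent Input: samples from a distribution $P$ on $[n]^m$, integers $k\ge1$ and $\rho\ge0$, and $\sigma,\e,\delta\in(0,1]$.

\noindent Output: a distribution $\hP$ on $[n]^m$.

\noindent Define
\begin{gather*}
\gamma=\frac{\sigma\e^2}{512},\qquad \alpha=\frac{\gamma}{4k},\qquad \beta=\frac{\alpha\sigma}{256},\qquad D=\ln\frac{16}{\beta\sigma^2},\qquad \Lambda=\frac{32(D+1)}{\sigma}+2\rho+2,\\
r=\Bigl\lceil\frac{16}{\sigma}\ln(2N^2)\Bigr\rceil,\qquad
L=\Bigl\lceil4\Bigl(\frac2\beta\Bigr)^r\ln\frac{2mk}{\delta}\Bigr\rceil .
\end{gather*}
Let $\hP_0$ be the point mass on the empty string. For $j=1,\ldots,m$:
\begin{itemize}
\item[A1.] {\bf Sketching.} Make $L$ independent calls to $\Sketch(\hP_{j-1})$, obtaining a list $\mathcal L_j$.
\item[A2.] {\bf Fitting.} Set $\hP_j\leftarrow\Fit\bigl(\mathcal L_j,\Lambda,\gamma,\frac{\delta}{2m}\bigr)$, using the first $j$ coordinates of fresh samples from $P$.
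\end{itemize}
Return $\hP=\hP_m$.

\medskip
\noindent{\bf Procedure $\Sketch(\hP_{j-1})$.}
\begin{itemize}
\item[S1.] Draw $x^1,\ldots,x^r$ independently from $\hP_{j-1}$.
\item[S2.] For each $\ell\in[r]$ and $i<j$, draw $2mn$ values of the $i$-th variable from $\hP_{j-1}$ conditioned on the prefix $x^\ell_1,\ldots,x^\ell_{i-1}$. Let $v_i^\ell$ be the square root of their empirical distribution.
\item[S3.] For each $i<j$, choose the map and the table of $g_i$ so as to minimize $\sum_\ell\|g_i(x^\ell)-v^\ell_i\|^2$. Let the table of $g_j$ be uniform.
\item[S4.] Call node $i<j$ {\em familiar} at $x$ if, for all $\phi,\phi'\in\Phi_i$, at least $\sigma r/4$ indices $\ell$ satisfy $\phi(x^\ell)=\phi(x)$ and $\phi'(x^\ell)=\phi'(x)$. Node $j$ is always familiar. Let $\chi_i(x)=1$ iff at most $\rho$ of the nodes $1,\ldots,i$ are unfamiliar at $x$. Return $(g,\chi)$.
\end{itemize}
\hrule\bigskip

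Step S3 takes polynomial time. We try each map in the menu. For a fixed map, the best vector for a context is the normalized sum of the annotations $v_i^\ell$ having that context; unseen contexts get the uniform distribution.

\begin{remark}
We count arithmetic operations on real numbers, and treat square roots and spectral decompositions as exact. Running times are in expectation, because we use rejection sampling.
\end{remark}

\section{Analysis}\label{analysis}

\begin{theorem}\label{main}
Let $P$ be any distribution on $[n]^m$, and let $P^*$ be any mixture of $k$ networks that are $(\sigma,\rho,\gamma)$-covered, where $\gamma=\sigma\e^2/512$. With probability at least $1-\delta$, the output of Algorithm~1 satisfies
\[
\hel(P,\hP)\le\frac{27}{\sqrt\sigma}\,\hel(P,P^*)+\e .
\]
If $P=P^*$, then on the same event $\mathcal L_m$ contains a $(\Lambda,\gamma)$-accurate sketch for each constituent of weight at least $\gamma/k$. The sample size and running time are
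\[
N^{O\left(\sigma^{-1}\ln(2k/\sigma\e)+\rho\right)}\cdot\poly\bigl(\ln(2/\delta)\bigr).
\]
\end{theorem}

Theorem~\ref{intro-thm} is the case $P=P^*$, $\sigma=\tau^{2\Delta}$, $\rho=0$.

The proof follows each constituent separately through the stages. Say that $\hP_j$ {\em tracks} $Q$ if
\[
\Pr_{x\sim Q}\bigl[\hP_j(x_1,\ldots,x_j)<\beta\,Q(x_1,\ldots,x_j)\bigr]\le\sigma/4 .
\]
Lemma~\ref{sketch} shows that if $\hP_{j-1}$ tracks $Q$, then $\mathcal L_j$ is likely to contain an accurate sketch for $Q$. Part (a) of Theorem~\ref{fitthm} shows that $\hP_j$ then tracks $Q$, with the same parameters. Part (b) is needed only at the last stage.

\begin{lemma}\label{sketch}
Let $Q$ be $(\sigma,\rho,\gamma)$-covered, and suppose that $\hP_{j-1}$ tracks $Q$. Then a call to $\Sketch(\hP_{j-1})$ returns a $(\Lambda,\gamma)$-accurate sketch for $Q$ with probability at least $\frac14(\beta/2)^r$.
\end{lemma}

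\begin{proof}
Let $f_i$ and $\nu_i$ be the square roots of the conditionals of $Q$ and $\hP_{j-1}$. Let $G$ be the set of $x\in[n]^{j-1}$ such that
\[
\hP_{j-1}(x)\ge\beta Q(x)\qquad\text{and}\qquad\sum_{i<j}\|f_i(x)-\nu_i(x)\|^2\le D .
\]
We have $e^{-D/2}/\sqrt\beta=\sigma/4$. So tracking and Lemma~\ref{annotate} give $Q(G)\ge1-\sigma/2\ge\frac12$.

A {\em cell} is a set $\{x:\phi(x)=c,\ \phi'(x)=c'\}$, where $\phi,\phi'\in\Phi_i$ for some $i<j$. There are at most $N^2$ cells. Call the tuple $(x^1,\ldots,x^r)$ {\em good} if it lies in $G^r$ and every cell of $Q$-probability at least $\sigma$ contains at least $\sigma r/4$ of its members. Such a cell has probability at least $\sigma/2$ under $Q(\cdot\mid G)$. By Lemma~\ref{chernoff}, a tuple drawn from $Q(\cdot\mid G)$ is good with probability at least $1-N^2e^{-\sigma r/16}\ge\frac12$. On $G$ we have $\hP_{j-1}\ge\frac\beta2Q(\cdot\mid G)$. Hence the tuple drawn in step S1 is good with probability at least $\frac12(\beta/2)^r$.

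Fix a good tuple. If $\hat p$ is the empirical distribution of $T$ draws from a distribution $p$ of full support on $[n]$, then
\begin{equation}\label{empirical}
\E\|\sqrt{\hat p}-\sqrt p\|^2\le\sum_y\frac{\E(\hat p_y-p_y)^2}{p_y}\le\frac nT .
\end{equation}
So with probability at least $\frac12$ over step S2, we have $\sum_{\ell,i}\|v_i^\ell-\nu_i(x^\ell)\|^2\le r$. We show that the sketch is then accurate.

Put $s_i=\sum_\ell\|v_i^\ell-f_i(x^\ell)\|^2$. Since each $x^\ell$ lies in $G$, we have $\sum_{i<j}s_i\le2r(D+1)$. The function $f_i$ is a candidate in step S3, so $\sum_\ell\|g_i(x^\ell)-v_i^\ell\|^2\le s_i$. Therefore
\[
\sum_\ell\|g_i(x^\ell)-f_i(x^\ell)\|^2\le4s_i .
\]
Now let $x$ be any string at which node $i<j$ is familiar. Apply the definition of familiarity to the maps used by $f_i$ and by $g_i$. It shows that at least $\sigma r/4$ terms of the last sum are equal to $\|g_i(x)-f_i(x)\|^2$. Thus
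\[
\|g_i(x)-f_i(x)\|^2\le\frac{16s_i}{\sigma r}.
\]
It follows that the familiar nodes $i<j$ contribute at most $32(D+1)/\sigma$ to the sum in Definition~\ref{accurate}(i). At most $\rho$ unfamiliar nodes have $\chi_i(x)=1$. These nodes and node $j$ contribute at most $2$ each. This proves (i).

Since the tuple is good, a node that is unfamiliar at $x$ is $\sigma$-rare at $x$. So (ii) follows from coverage.
\end{proof}

The guarantee for \Fit\ is as follows. It is proved in Section~\ref{fit}.

\begin{theorem}\label{fitthm}
Let $P$ be a distribution on $[n]^j$, let $\mathcal L$ be a list of sketches of length $j$, and let $\gamma\le1/64$. Put $d=\lceil5\Lambda+\log_2(1/\gamma)\rceil$. Procedure $\Fit(\mathcal L,\Lambda,\gamma,\delta)$ runs in time $\poly(|\mathcal L|,N^d,\ln(2/\delta))$. It returns a distribution $\hP$ of full support that can be sampled, conditionally on any prefix, in time $\poly(|\mathcal L|,N^d)$. With probability at least $1-\delta$, both of the following hold.
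\begin{itemize}
\item[(a)] Let $Q$ be any network with a $(\Lambda,\gamma)$-accurate sketch in $\mathcal L$. Suppose that $Q(E)\le P(E)/\alpha+\zeta$ for all $E\subseteq[n]^j$. Then for every $\beta>0$,
\[
\Pr_{x\sim Q}\bigl[\hP(x)<\beta Q(x)\bigr]\le24\gamma+16\beta/\alpha+\zeta .
\]
\item[(b)] Let $P^*$ be any mixture of networks in which the constituents with no $(\Lambda,\gamma)$-accurate sketch in $\mathcal L$ have total weight at most $\omega$. Then
\[
\hel(P,\hP)\le4\hel(P,P^*)+4\sqrt{\omega+7\gamma}+2\sqrt\gamma .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $P^*=\sum_tw_tQ_t$ and $\eta=\hel(P,P^*)$. Let $X=\{x:P(x)<P^*(x)/4\}$. On $X$ we have $P^*\le4(\sqrt{P^*}-\sqrt P)^2$, so $P^*(X)\le4\eta^2$. Call $t$ {\em present} if $w_t\ge\gamma/k$ and $Q_t(X)\le\sigma/8$. The other constituents have total weight at most $\omega=\gamma+32\eta^2/\sigma$. If $t$ is present, then $Q_t\le4P/w_t\le P/\alpha$ outside $X$. Hence
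\[
Q_t(E)\le P(E)/\alpha+\sigma/8
\]
for every event $E$, and in particular for events determined by a prefix.

The distribution $\hP_0$ tracks every network. Suppose that $\hP_{j-1}$ tracks all present constituents. By Lemma~\ref{sketch} and the choice of $L$, the list $\mathcal L_j$ contains an accurate sketch for each of them, except with probability $\delta/2m$. The call to \Fit\ fails with probability at most $\delta/2m$. If neither failure occurs, Theorem~\ref{fitthm}(a) shows that $\hP_j$ tracks all present constituents, because
\[
24\gamma+\frac{16\beta}{\alpha}+\frac\sigma8\le\frac{\sigma}{16}+\frac{\sigma}{16}+\frac\sigma8=\frac\sigma4 .
\]
So all $m$ stages succeed with probability at least $1-\delta$. Theorem~\ref{fitthm}(b), applied at stage $m$, then gives
\[
\hel(P,\hP)\le4\eta+4\sqrt{8\gamma+32\eta^2/\sigma}+2\sqrt\gamma
\le\frac{27\eta}{\sqrt\sigma}+14\sqrt\gamma\le\frac{27\eta}{\sqrt\sigma}+\e .
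\]
If $P=P^*$, then $X$ is empty, so every constituent of weight at least $\gamma/k$ is present.

Finally, $\ln(1/\beta)$ and $D$ are $O(\ln(2k/\sigma\e))$. So $d$ is bounded by \eqref{exponent}, and $(2/\beta)^r=N^{O(\sigma^{-1}\ln(2k/\sigma\e))}$. A sketch is described by its tables and its $r$ strings, with no reference to earlier stages. The time bound therefore follows from Theorem~\ref{fitthm}.
\end{proof}

\section{The fitting problem: from sketches to a density}\label{fit}

We now describe procedure \Fit\ and prove Theorem~\ref{fitthm}. We first build a family of features that approximately spans $\sqrt Q$ for every accurately sketched $Q$. We then fit a PSD quadratic form in these features.

\subsection{Editing a sketch}
An {\em edit} is a quadruple $(i,\phi,c,y)$ with $i\le j$, $\phi\in\Phi_i$, $c\in[B]$ and $y\in[n]$. For each sketch $(g,\chi)\in\mathcal L$ and each set $J$ of at most $d$ edits at distinct nodes, define the feature
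\[
\psi(x)=\prod_{(i,\phi,c,y)\in J}\chi_i(x)\,\mathbf 1[\phi(x)=c,\ x_i=y]\ \cdot\prod_{i\text{ not edited}}g_i(x)[x_i].
\]
The number of features is $F\le|\mathcal L|(N+1)^d$. Let $\Psi(x)\in\R^F$ be the vector of all of them.

\begin{lemma}\label{expand}
If $\mathcal L$ contains a $(\Lambda,\gamma)$-accurate sketch for $Q$, then there is $b\in\R^F$ with $\|b\|_\infty\le1$ such that $u=b^\dagger\Psi$ satisfies $\|u-\sqrt Q\|^2\le6\gamma$.
\end{lemma}

\begin{proof}
Let $(g,\chi)$ be the sketch, and put $e_i(x)=\chi_i(x)(f_i(x)-g_i(x))$. For complex $z$, define the function $V_z$ on $[n]^j$ by
\[
V_z(x)=\prod_{i\le j}\bigl(g_i(x)+z\,e_i(x)\bigr)[x_i]=\sum_{s\ge0}z^sU_s(x).
\]
Each vector $g_i(x)+e_i(x)$ equals $f_i(x)$ or $g_i(x)$. So $V_1$ is the square root of a distribution. This distribution agrees with $Q$ on the strings at which all switches are $1$, and so both give mass at most $\gamma$ to the other strings. Hence $\|V_1-\sqrt Q\|^2\le2\gamma$.

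Since $g_i$ and $g_i+e_i$ are unit vectors, $g_i^\dagger e_i=-\|e_i\|^2/2$. For $|z|=2$ it follows that
\[
\lambda_i(x):=\|g_i(x)+ze_i(x)\|^2=1+(4-\mathrm{Re}\,z)\|e_i(x)\|^2\in\bigl[1,\ \exp(6\|e_i(x)\|^2)\bigr].
\]
The numbers $|(g_i(x)+ze_i(x))[y]|^2/\lambda_i(x)$, for $y\in[n]$, form a conditional distribution for the $i$-th variable given the earlier ones. Thus $\|V_z\|^2$ is the expectation of $\prod_i\lambda_i(x)$ under some distribution on strings. Definition~\ref{accurate}(i) bounds this product by $e^{6\Lambda}$ at every string, so $\|V_z\|\le e^{3\Lambda}$. Cauchy's integral formula now gives $\|U_s\|\le2^{-s}e^{3\Lambda}$.

Let $u=\sum_{s\le d}U_s$. Then $\|u-V_1\|\le2^{-d}e^{3\Lambda}\le\gamma$, and so $\|u-\sqrt Q\|^2\le(\gamma+\sqrt{2\gamma})^2\le6\gamma$.

It remains to express $u$ in the features. The function $e_i(x)[x_i]$ is a linear combination of the functions $\chi_i(x)\mathbf 1[\phi(x)=c,\ x_i=y]$, where $\phi$ is the map of $f_i$ or of $g_i$. The coefficients lie in $[-1,1]$. Multiplying out, each feature appears in $u$ at most once, with a product of such coefficients.
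\end{proof}

\subsection{A convex program}
For a feature $\psi$, let $R_\psi$ be the distribution that sets $x_i=y$ for each of its edits, and draws the other variables from the tables of its sketch. Then $\psi^2\le R_\psi$. Let $R$ be the equal-weight mixture of these $F$ distributions and the uniform distribution. It has full support, and $\|\Psi(x)\|^2\le(F+1)R(x)$. We can compute the probability of any prefix under each part of $R$. So we can evaluate $R$ and sample it conditionally on any prefix.

Let $\mathcal A$ be the set of PSD $F\times F$ matrices of trace at most $F$. For $A\in\mathcal A$, define
\[
S_A(x)=\gamma R(x)+\Psi(x)^\dagger A\Psi(x),\qquad\text{so that}\qquad\gamma\le\frac{S_A(x)}{R(x)}\le3F^2 .
\]
We write $|S|=\sum_xS(x)$, and put $H=3F^2/\gamma$.

\bigskip\hrule\medskip
\noindent{\bf Procedure $\Fit(\mathcal L,\Lambda,\gamma,\delta)$.}
\begin{itemize}
\item[F1.] Find $\hat A\in\mathcal A$ that, with probability at least $1-\delta$, maximizes the concave function
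\[
W(A)=\E_{x\sim P}\ln\frac{S_A(x)}{R(x)}-|S_A|
\]
to within additive error $\gamma^2/(4H^2)$.
\item[F2.] Let $\hS=S_{\hat A}$. Return $\hP=\hS/|\hS|$.
\end{itemize}
\hrule\bigskip

The gradient of $W$ is $\E_P[\Psi\Psi^\dagger/S_A]-\E_R[\Psi\Psi^\dagger/R]$. One sample from $P$ and one from $R$ give an unbiased estimate of it, of Frobenius norm at most $4F/\gamma$. The set $\mathcal A$ has diameter at most $2F$, and projection onto it takes one spectral decomposition. So by Lemma~\ref{sgd}, step F1 takes time polynomial in $F$, $N$, $1/\gamma$ and $\ln(2/\delta)$. Note that $1/\gamma\le N^d$.

To sample $\hP$ given a prefix, we sample $R$ given that prefix and accept with probability $\hS/(3F^2R)\ge1/H$. This does not require the normalizer $|\hS|=\E_R[\hS/R]$. For evaluating $\hP$, the normalizer can be estimated by sampling to any inverse-polynomial relative error.

\begin{lemma}\label{optimal}
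If step F1 succeeds, then for every $A\in\mathcal A$ the function $S=S_A$ satisfies
\[
\sum_x\frac{P(x)S(x)}{\hS(x)}+|\hS|\le1+|S|+\gamma .
\]
\end{lemma}

\begin{proof}
Let $Y=S/\hS-1$, which lies in $[-1,H]$, and let $\theta=\gamma/(2H^2)\le\frac12$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$,
\[
\frac{\gamma^2}{4H^2}\ge W\bigl((1-\theta)\hat A+\theta A\bigr)-W(\hat A)\ge\theta\bigl(\E_PY-|S|+|\hS|\bigr)-\theta^2H^2 .
\]
Dividing by $\theta$ gives $\E_PY-|S|+|\hS|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fitthm}]
The claims about running time and sampling were shown above. Assume that step F1 succeeds.

For part (a), take $b$ and $u$ from Lemma~\ref{expand}. Then $bb^\dagger\in\mathcal A$, and $S=\gamma R+u^2$ has $|S|\le\gamma+(1+\sqrt{6\gamma})^2\le2$. By Lemma~\ref{optimal}, the numbers $\E_P[u^2/\hS]$ and $|\hS|$ have sum at most $4$. So their product $\E_P[u^2/\hP]$ is at most $4$.

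If $\hP(x)<\beta Q(x)$, then either $u(x)^2<Q(x)/4$ or $u(x)^2/\hP(x)>1/(4\beta)$. On the first event $Q\le4(u-\sqrt Q)^2$, so its $Q$-probability is at most $24\gamma$. The second event has $P$-probability at most $16\beta$ by Markov's inequality, and hence $Q$-probability at most $16\beta/\alpha+\zeta$.

For part (b), let $P^*=\sum_tw_tQ_t$. Take $b_t$ from Lemma~\ref{expand} if $Q_t$ has an accurate sketch, and $b_t=0$ otherwise. Let $u_t=b_t^\dagger\Psi$ and $A=\sum_tw_tb_tb_t^\dagger\in\mathcal A$, and put $S=S_A$. At each string, $\sqrt S$ and $\sqrt{P^*}$ are the lengths of the vectors $\bigl(\sqrt{\gamma R},(\sqrt{w_t}\,u_t)_t\bigr)$ and $\bigl(0,(\sqrt{w_tQ_t})_t\bigr)$. By the triangle inequality,
\begin{equation}\label{close}
\|\sqrt S-\sqrt{P^*}\|^2\le\gamma+\sum_tw_t\|u_t-\sqrt{Q_t}\|^2\le7\gamma+\omega .
\end{equation}
The rest is the usual kind of argument for maximum likelihood over a convex model (cf.~\cite{Pat01}). Let $K=\sqrt{PS}$. By Lemma~\ref{optimal},
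\[
\|\sqrt K-\sqrt{\hS}\|^2\le\sum_x\frac{(K-\hS)^2}{\hS}=\sum_x\frac{PS}{\hS}-2|K|+|\hS|\le\|\sqrt P-\sqrt S\|^2+\gamma .
\]
Also $\|\sqrt P-\sqrt K\|\le\|\sqrt P-\sqrt S\|$, because $K$ lies between $P$ and $S$ at every string. Thus $\|\sqrt P-\sqrt{\hS}\|\le2\|\sqrt P-\sqrt S\|+\sqrt\gamma$. Since $\sqrt P$ is a unit vector, normalizing $\sqrt{\hS}$ at most doubles this distance. Combining with \eqref{close} proves (b).
\end{proof}

\section{Networks on a known graph}\label{ext}

In this section each menu consists of a single map.

\subsection{Recovering separated constituents}
Fix a graph of in-degree and out-degree at most $\Delta$. For networks $f,g$ on this graph, define
\[
\dist(f,g)^2=\sum_i\max_x\|f_i(x)-g_i(x)\|^2 .
\]
This is a metric. We write $f(x)$ for the concatenation of $f_1(x),\ldots,f_m(x)$, so $\|f(x)-g(x)\|\le\dist(f,g)$ for every $x$. In this subsection, constants may depend on $\Delta$ and $\tau$.

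\begin{theorem}\label{recover}
There is a constant $C=C(\Delta,\tau)$ for which the following holds. Let $P$ be a mixture of networks $f^1,\ldots,f^k$ on the given graph, with table entries at least $\tau$ and weights at least $w_{\min}$. Let $m\ge2$ and $Z=m/(\e w_{\min})$. Suppose that $\dist(f^s,f^t)^2\ge C\ln Z$ for all $s\ne t$. Then in time $m^{O(\ln Z)}$ one can recover, with probability $0.9$ and up to a permutation of the constituents, all weights and table entries to within $\e$.
\end{theorem}

The separation condition holds, for example, if any two constituents differ by a constant in a sufficiently large logarithmic number of tables. We first show that a random string exposes a constant fraction of the distance between two networks.

\begin{lemma}\label{spread}
Let $c=\tau^\Delta/(16(\Delta^2+1))$. Let $Q$ have table entries at least $\tau$, and let $f,g$ be any networks on the graph. Then
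\[
\Pr_{x\sim Q}\bigl[\|f(x)-g(x)\|^2<c\dist(f,g)^2\bigr]\le e^{-c\dist(f,g)^2}.
\]
\end{lemma}

\begin{proof}
Let $a_i=\max_x\|f_i(x)-g_i(x)\|^2\le2$. A node shares a parent with at most $\Delta^2$ other nodes. By greedy coloring, there is a set $I$ of nodes with disjoint parent sets such that $\sum_{i\in I}a_i\ge\dist(f,g)^2/(\Delta^2+1)$. Give the parents of each $i\in I$ target values at which $a_i$ is attained. We can sample $Q$ so that each of these variables is independently forced to its target with probability $\tau$, and is otherwise drawn from the remainder of its conditional distribution. Then $\|f(x)-g(x)\|^2\ge\sum_{i\in I}a_iX_i$, where $X_i$ indicates that all parents of $i$ are forced. The $X_i$ are independent with means at least $\tau^\Delta$. Apply Lemma~\ref{chernoff} to the variables $a_iX_i/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recover}]
Let $T=\lceil C_1Z^4\rceil$ for a large constant $C_1$. Run Algorithm~1 with $\sigma=\tau^\Delta$, $\rho=0$, $\delta=0.01$ and accuracy $\e'=1/(100\sqrt T)$. Since $k\le1/w_{\min}$, we have $\Lambda=O(\ln Z)$ and $\ln L=O(\ln^2Z)$. Assume that the run succeeds. Then each $f^t$ has an accurate sketch $g\in\mathcal L_m$. For this sketch, $\|g(x)-f^t(x)\|^2\le\Lambda$ with probability at least $\frac12$ under constituent $t$. By Lemma~\ref{spread}, $\dist(g,f^t)^2\le\Lambda/c$.

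Draw two batches of $T$ samples from $P$. Annotate each sample $x$ by a vector $v(x)$ as in step S2, using $\hP$ and $1000Tmn$ draws per node. With probability at least $1-4\e'^2$ we have $\hP(x)\ge P(x)/4$. So Lemma~\ref{annotate} with $\beta=w_{\min}/4$, together with \eqref{empirical} and Markov's inequality, yields a number $a=O(\sqrt{\ln Z})$ with the following property. With probability $0.99$, each of the $2T$ samples satisfies
\begin{equation}\label{clean}
\|v(x)-f^t(x)\|\le a,\qquad\text{where $t$ is the constituent that generated $x$.}
\end{equation}
We may take $a^2\ge\Lambda/c$.

Keep a sketch $g\in\mathcal L_m$ if $\|v(x)-g(x)\|\le2a$ for at least $w_{\min}T/2$ samples of the first batch. With probability $0.99$ each constituent generates that many samples, and then its accurate sketch is kept.

Choose $b=O(\sqrt{\ln Z})$ with $cb^2>9a^2$ and $e^{-cb^2}\le w_{\min}/4$. Suppose that $g$ is at distance more than $b$ from every constituent. Given \eqref{clean}, a sample counts toward $g$ only if $\|g(x)-f^t(x)\|\le3a$. By Lemma~\ref{spread}, the latter event has probability at most $w_{\min}/4$. It occurs $w_{\min}T/2$ times with probability at most $e^{-w_{\min}T/12}\le0.01/L$. So with probability $0.99$, every kept sketch is within $b$ of some constituent.

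Let $h=\sqrt{C\ln Z}$, and take $C$ so large that
\[
h>4b,\qquad\sqrt c\,(h-b)>2a+b,\qquad kTe^{-c(h-b)^2}\le0.01 .
\]
The relation $\dist\le2b$ then splits the kept sketches into $k$ groups, one for each constituent. Choose a representative $g^t$ of each group. A sample $x$ of the second batch that comes from $t$ has $\|v(x)-g^t(x)\|\le a+b$. For $s\ne t$ we have $\dist(g^s,f^t)\ge h-b$. By Lemma~\ref{spread} and a union bound, with probability $0.99$ all such $x$ and $s$ satisfy $\|v(x)-g^s(x)\|\ge\sqrt c\,(h-b)-a>a+b$.

Assigning each sample to its nearest representative therefore classifies the whole second batch correctly. Each pair of a constituent and a parent configuration has probability at least $w_{\min}\tau^\Delta$. For large $C_1$, Chernoff bounds show that with probability $0.99$ the empirical frequencies give all weights and table entries to within $\e$.
\end{proof}

\subsection{Arbitrary tables}
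Without coverage, we build sketches from a larger number of unannotated samples.

\begin{theorem}\label{arbitrary}
Every mixture of $k$ networks on a known graph can be learned to within Hellinger distance $\e$, with probability $0.9$, in time $\exp\bigl(O(\e^{-1}\sqrt N\ln^2(Nk/\e))\bigr)$, where $N=mnB$.
\end{theorem}

\begin{proof}
Set $\gamma=\e^2/512$, $r=\lceil\sqrt{N/\gamma}\rceil$, $\kappa=2(n\ln(r+1)+\ln4N)$ and $\Lambda=4\kappa mB/(r\gamma)$. To build a sketch, draw $r$ samples from the mixture and let $g$ have their empirical tables, with the uniform distribution on unseen contexts. Let $r_i(x)$ be the number of these samples that share the context of $x$ at node $i$. Let $\chi_i(x)=1$ iff $\sum_{i'\le i}\kappa/(r_{i'}(x)+1)\le\Lambda$.

Condition on all $r$ samples coming from one constituent $Q=(f_i)$. Given their first $i-1$ coordinates, their $i$-th coordinates are independent draws from the appropriate rows of the table. By Lemma~\ref{types} and a union bound over the $mB$ rows, with probability at least $\frac34$ we have
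\[
\|f_i(x)-g_i(x)\|^2\le\frac{\kappa}{r_i(x)+1}\qquad\text{for all $i$ and $x$.}
\]
This gives Definition~\ref{accurate}(i).

If $X$ is binomial with parameters $r$ and $p>0$, then $\E[1/(X+1)]\le1/(rp)$. So the expectation of $\sum_i\kappa/(r_i(x)+1)$, over the $r$ samples and an independent $x\sim Q$, is at most $\kappa mB/r=\gamma\Lambda/4$. Two applications of Markov's inequality show that Definition~\ref{accurate}(ii) holds with probability at least $\frac34$.

Thus each sketch is accurate for a given constituent of weight at least $\gamma/k$ with probability at least $\frac12(\gamma/k)^r$. Build $\lceil2(k/\gamma)^r\ln20k\rceil$ sketches and call \Fit\ once, with $\delta=0.05$. Theorem~\ref{fitthm}(b) with $\omega=\gamma$ bounds the error by $14\sqrt\gamma\le\e$. The time bound holds because $\Lambda=O(\sqrt{N/\gamma}\,\ln(N/\gamma))$.
\end{proof}

\section{Lower bounds}\label{lbound}

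We recall why the exponent in Theorem~\ref{intro-thm} should not be expected to improve. A statistical query algorithm accesses $P$ by requesting expectations of $[-1,1]$-valued functions, and receives answers with additive error at most a tolerance $\xi$. The following is the standard parity argument~\cite{BFJKMR94}, whose relevance to product mixtures is noted in~\cite{FOS08,CM19}. We include it to confirm that it applies to positive tables.

\begin{proposition}
Let $s=\lfloor\log_2k\rfloor+1\le m$ and $\theta\in(0,1]$. Consider mixtures of $k$ product distributions on $\{\pm1\}^m$ with table entries at least $(1-\theta)/2$. If an algorithm learns them to variation distance less than $\theta^s/4$ with probability $\frac23$, using $q$ queries of tolerance $\xi$, then $q/\xi^2\ge\frac23\binom ms-1$.
\end{proposition}

\begin{proof}
For a set $I$ of $s$ coordinates, choose $z\in\{\pm1\}^I$ uniformly subject to $\prod_{i\in I}z_i=1$. Draw the $x_i$ independently, with mean $\theta z_i$ for $i\in I$ and mean $0$ otherwise. This is a mixture of $2^{s-1}\le k$ product distributions, and it equals $P_I(x)=2^{-m}(1+\theta^s\prod_{i\in I}x_i)$. Distinct $P_I$ are at variation distance $\theta^s/2$.

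Let the oracle answer with the expectation under the uniform distribution whenever that answer is valid. By Parseval's identity, it is invalid for at most $1/\xi^2$ sets $I$ per query. So for fixed random bits, the algorithm gives the same output for all but $q/\xi^2$ sets, and that output is correct for at most one set. Average over $I$.
\end{proof}

Taking $\theta=\frac12$ and $k\le2^{\sqrt m}$ gives $q/\xi^2\ge m^{\Omega(\log k)}$ for $\tau=\frac14$ and $\e=\Theta(1/k)$. This matches the exponent of Theorem~\ref{intro-thm}. Some dependence on $\e$ in the exponent of Theorem~\ref{main} is also unavoidable for such algorithms: Chen and Moitra~\cite{CM19} prove a lower bound of $m^{\Omega(\sqrt k)}$ when $\e=k^{-\Theta(\sqrt k)}$. Finally, Theorem~\ref{recover} cannot hold without a separation condition, since by~\cite{RSS14} different mixtures of $k$ coins can generate the same distribution on $2k-2$ variables.

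\appendix
\section{Probability and optimization background}

\begin{lemma}[Chernoff bounds]\label{chernoff}
Let $X$ be a sum of independent $[0,1]$-valued random variables, with mean $\mu$. Then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge2\mu']\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.
\end{lemma}

\begin{lemma}[Method of types; see Theorem 11.2.1 in~\cite{CT06}]\label{types}
Let $\hat p$ be the empirical distribution of $T\ge1$ draws from a distribution $p$ on $[n]$. Then $\Pr[\mathrm{KL}(\hat p\,\|\,p)>a]\le(T+1)^ne^{-Ta}$, where the divergence is in nats. The same bound holds for $\|\sqrt{\hat p}-\sqrt p\|^2$, which is at most $\mathrm{KL}(\hat p\,\|\,p)$.
\end{lemma}

\begin{lemma}[Stochastic gradient ascent; see~\cite{NJLS09}]\label{sgd}
Let $W$ be concave on a compact convex set of Euclidean diameter at most $a$. Suppose that unbiased estimates of its gradient, of norm at most $b$, are available. Then averaged projected stochastic gradient ascent finds a point within $\eta$ of the maximum value, with probability at least $1-\delta$, in $O\bigl(1+(ab/\eta)^2\ln(2/\delta)\bigr)$ steps.
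\end{lemma}

\end{document}
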